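# The Price of Assuming Only Unbiasedness in Multi-response Regression for Block-missing Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regression methods based on available-case covariances require only that these covariances be unbiased, which is weaker than missingness completely at random (MCAR). Their error bounds grow with the signal strength, and this is commonly regarded as inefficiency. We ask whether any method can do better under the weaker assumption. We characterize the mechanisms that guarantee unbiasedness. For every design with a fixed number of blocks, we then determine the minimax rates, below the noise level, for a sparse coefficient matrix and a sparse error precision matrix. Each fixed design falls into one of two cases, decided by a linear condition on its patterns. Either the rate is free of the signal-to-noise ratio $\rho$, or it carries a factor $\rho$ for the coefficients and $\rho^2$ for the precision matrix. The second case can occur for Gaussian data with most subjects complete. A convex estimator without imputation attains the rates.

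*Key words and phrases:* Available-case analysis; Minimax rate; Missing not at random; Precision matrix; Sparse regression

## 1. Introduction

In multi-modal studies, a subject often lacks whole blocks of measurements. A simple remedy is to estimate each covariance from the subjects for whom both variables were recorded. Yu et al. (2020) built a sparse regression method on this idea. Wang, Li and Liu (2024) extended it to several correlated and incomplete responses. Their Multi-DISCOM method estimates both the coefficient matrix $B^*$ and the error precision matrix $C^*$.

Available-case methods have long been known to lose efficiency when the signal is strong (Glasser, 1964; Haitovsky, 1968). The loss is visible in Theorem 3.4 of Wang, Li and Liu (2024). Their bound for $B^*$ has a term linear in the size of $B^*$, and their bound for $C^*$ has a quadratic term. Under MCAR, a positive fraction of complete subjects is enough to remove both factors.

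However, Wang, Li and Liu (2024, Section 2.2.2) do not assume MCAR. They assume only that the available-case covariances are unbiased, and remark that other mechanisms may have this property. This raises the question studied here: *which mechanisms are these, and are the two signal factors unavoidable under them?*

Existing minimax theory does not settle this question. Wang et al. (2019) studied sparse regression with independently missing covariates. Risebrow and Berrett (2026) obtained matching bounds for sparse regression with block-missing covariates at bounded signal-to-noise ratio. Both papers treat one response under MCAR. Beyond MCAR, Ma et al. (2024), Verchand et al. (2026) and Caramanis et al. (2026) allow a fraction of subjects to be masked arbitrarily, and root-$n$ rates are then lost. Unbiasedness is a different kind of restriction, since it permits strong selection but preserves root-$n$ rates.

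We show that unbiasedness for all data distributions means that each *pair* of blocks is observed with a probability free of the data. Selection may still act on three or more blocks jointly. We then prove matching upper and lower bounds for $B^*$ and $C^*$, uniformly in the design and the signal-to-noise ratio, over any symmetric convex family of bounded departures from MCAR. These bounds identify exactly the designs for which the two signal factors are necessary. They also show that the mismatch counts $n_{XX/Y}$ and $n_{XY/X}$ of Wang, Li and Liu (2024) are intrinsic to the problem when all patterns occur.

Several of our tools are classical. Weights that depend on the pattern go back at least to Robins et al. (1994). The duality between a bias–variance program and a least favorable perturbation follows Donoho (1994). Hiding a perturbation through the mechanism is also the method of the lower bounds in Ma et al. (2024). The main new step is a bounded, rotation-equivariant perturbation that turns any dual solution into a valid mechanism, for $B^*$ and $C^*$ at once.

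Section 2 describes the mechanisms and the estimator, and Section 3 states the rates. Section 4 applies them to the designs of Wang, Li and Liu (2024). All proofs are in the Supplementary Materials below.

## 2. Methodology

### 2.1 Problem setup and notations

Let
$$y=B^{*\top}x+\epsilon,$$
where $x\in\mathbb R^p$ and $\epsilon\in\mathbb R^q$ are centered and uncorrelated. Let $C^*=\operatorname{cov}(\epsilon)^{-1}$ and $d=p+q$.

The vector $z=(x,y)$ is divided into $M$ blocks $z_b$. The $K$ predictor blocks form the set $\mathcal X$, and the response blocks form $\mathcal Y$. The pattern $R\in\{0,1\}^M$ has $R_b=1$ when block $b$ is recorded. We observe $n$ independent copies of $R$ and the recorded blocks.

The *design* is the law $\pi$ of $R$, with support $\mathcal R$. The *mechanism* is $\pi(r\mid z)=P(R=r\mid z)$, $r\in\mathcal R$. For a function $v$ and a signed measure $\mu$ on $\mathcal R$, write $\mu[v]=\sum_r\mu(r)v(r)$ and $\|v\|_\pi=\pi[v^2]^{1/2}$. We assume that $\pi[r_br_{b'}]>0$ for all $b,b'$. Let $\mathcal Q_k$ be the space of functions on $\mathcal R$ given by polynomials of degree at most $k$.

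For a matrix $A$, the symbols $\|A\|_0,\|A\|_1,\|A\|_F,\|A\|_2$ denote the number of nonzero entries and the entrywise $\ell_1$, Frobenius and spectral norms. We write $\|A\|_{(s)}$ for the Euclidean norm of its $s$ largest entries in absolute value. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $M$ and on a fixed number $\kappa\ge10M$.

### 2.2 Unbiased mechanisms

Take coordinates $i$ and $l$ in blocks $b$ and $b'$. When it is defined, the available-case average of $z_iz_l$ has mean $\mathbb E(z_iz_l\mid R_bR_{b'}=1)$. Its unbiasedness therefore means that
$$\operatorname{cov}(R_bR_{b'},z_iz_l)=0.\tag{2.1}$$

Call a mechanism *$k$-wise unbiased* if, for every set $S$ of at most $k$ blocks, $P(R_b=1\text{ for all }b\in S\mid z)$ does not depend on $z$. The case $k=M$ is MCAR.

**Proposition 2.1.** *(a) A mechanism satisfies (2.1) for all coordinates and all centered laws of $z$ with finite variance if and only if it is 2-wise unbiased.*

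*(b) If $|\mathcal R|<2^{k+1}$, every $k$-wise unbiased mechanism on $\mathcal R$ is MCAR. If $|\mathcal R|>\sum_{i\le k}\binom Mi$, some are not.*

The first assertion in (b) is the support bound for null designs of Frankl and Pach (1983). For $k=2$ it says that at least eight patterns are needed to go beyond MCAR.

#### 2.2.1 Toy example

Eight patterns suffice. Let $x_1,x_2,\epsilon$ be independent standard normal variables, let $y=\rho x_2+\epsilon$, and treat $x_1,x_2,y$ as three blocks. Set
$$\pi(r\mid z)=\frac18\Big\{1+\operatorname{sign}(x_1\epsilon)\prod_{b=1}^3(2r_b-1)\Big\}.$$

Each block is observed with probability $1/2$ and each pair with probability $1/4$, whatever $z$ is. Yet every complete subject has $x_1\epsilon>0$. The complete-case coefficient of $x_1$ therefore converges to $\mathbb E|x_1\epsilon|\approx0.64$ instead of zero.

The available-case coefficient is consistent, with asymptotic variance $4(1+\rho^2)/n$. Under MCAR with the same design, complete cases would give $8/n$. Section 3 shows that, in high dimensions, this gap of order $\rho^2$ applies to every estimator.

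### 2.3 Proposed weighting method

Let $\mathcal D$ be a nonempty, compact, convex and symmetric set of signed measures $\mu$ on $\mathcal R$ with $\mu[1]=0$ and $|\mu(r)|\le\pi(r)$. It describes the permitted departures from MCAR. The set corresponding to $k$-wise unbiasedness is
$$\mathcal D_k=\{\mu:\ |\mu|\le\pi,\ \mu[f]=0\text{ for all }f\in\mathcal Q_k\}.$$

Let $s$ be the sparsity, $\sigma$ the noise level and $\rho\ge1$ the signal-to-noise ratio, as specified in Section 3. Define
$$t=\frac{s\log d}{n},\qquad \beta(v)=\max_{\mu\in\mathcal D}\mu[v],\qquad N(v)=\beta(v)+\sqrt t\,\|v\|_\pi .$$
The two terms of $N(v)$ measure the selection bias and the sampling error of an average with weights $v(R_i)$. For $\mathcal D_k$, linear programming duality gives $\beta(v)=\min_{f\in\mathcal Q_k}\pi[|v-f|]$.

For $a\in\mathcal X$ put $I_a=\{a\}$, and for $a\in\mathcal Y$ put $I_a=\{a\}\cup\mathcal X$. Define the invertible matrix $D_a$ on $\mathbb R^{I_a}$ by
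$$(D_au)_a=u_a,\qquad (D_au)_b=\rho(u_a-u_b)\quad(b\ne a).$$

Fix any block $a$ and a response block $a'$. A *weight array* is a family $w=(w_{bb'})_{b\in I_a,b'\in I_{a'}}$ of functions on $\mathcal R$ such that $w_{bb'}(r)=0$ unless $r_br_{b'}=1$. It is *normalized* if every $\pi[w_{bb'}]=1$. Negative weights are allowed. Put
$$V=D_awD_{a'}^\top,\qquad \mathcal N(w)=\sum_{b,b'}N(V_{bb'}),\qquad \psi_{aa'}=\min_{w\text{ normalized}}\mathcal N(w).\tag{2.2}$$
Thus disagreement between the weights is charged at the signal level. The two rates are
$$\psi_B=\max_{a\in\mathcal X,\,a'\in\mathcal Y}\psi_{aa'},\qquad \psi_C=\max_{a,a'\in\mathcal Y}\psi_{aa'} .$$
Available-case analysis corresponds to the weights $w^\circ_{bb'}=r_br_{b'}/\pi[r_br_{b'}]$.

Write $\hat\Sigma_{bb'}(v)=n^{-1}\sum_iv(R_i)z_{ib}z_{ib'}^\top$. For a candidate $B$ with blocks $B_{ba}$, let $A_{aa}=I$ and $A_{ba}=-B_{ba}$ for $b\in I_a\setminus\{a\}$. Define the observable matrix
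$$\hat S_{aa'}(B)=\sum_{b\in I_a,\,b'\in I_{a'}}A_{ba}^\top\,\hat\Sigma_{bb'}(w_{bb'})\,A_{b'a'},$$
where each pair $(a,a')$ uses its own array. These blocks form two matrices. The first, $\hat S_{XY}(B)$, estimates the covariance of $x$ with the residual. The second, $\hat S_{YY}(B)$, estimates the covariance of the residual.

### 2.4 Computational algorithm

Call a pattern *rare* if $\pi(r)<t$.

**Algorithm 1.**

1. For each $(a,a')$, minimize $\mathcal N(w)$ over normalized arrays that vanish on rare patterns.
2. Compute $\hat B\in\arg\min\{\|B\|_1:\|\hat S_{XY}(B)\|_{(s)}\le c_1\sigma\psi_B\}$.
3. Compute $\hat C\in\arg\min\{\|C\|_1:\|\hat S_{YY}(\hat B)C-I\|_{(s)}\le c_2\psi_C\}$.

All three problems are convex, and the size of the first depends only on $M$. Steps 2 and 3 are variants of the Dantzig selector (Candès and Tao, 2007) and of CLIME (Cai et al., 2011), with the constraint norm used by Chatterjee et al. (2014). Symmetrizing $\hat C$ does not increase its Frobenius error.

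## 3. Theoretical study

Theorems 3.1 and 3.2 show that (2.2) gives the minimax rates. Theorem 3.3 and its corollaries evaluate these rates under unbiasedness. The model consists of all joint laws of $(z,R)$ that satisfy the following conditions.

**(A1)** The covariance $\Omega$ of $\zeta=(x,\epsilon/\sigma)$ has eigenvalues in $[1/\kappa,\kappa]$. For unit vectors $u$ and all matrices $A$,
$$\mathbb E\exp\{(u^\top\zeta)^2/\kappa^2\}\le2,\qquad \operatorname{var}(\zeta^\top A\zeta)\le\kappa^2\|A\|_F^2 .$$

**(A2)** $\|B^*\|_0\le s$, $\|C^*\|_0\le s$ and $\|B^*\|_2\le\kappa\rho\sigma$.

**(A3)** $R$ has law $\pi$, and $\pi(\cdot\mid z)-\pi\in\kappa\mathcal D$ for all $z$.

With $\mathcal D=\mathcal D_k$, Condition (A3) includes every $k$-wise unbiased mechanism with design $\pi$ and $\pi(r\mid z)\le\kappa\pi(r)$. For a fixed design and large $\kappa$, this inequality is automatic.

**Theorem 3.1.** *There are positive constants $c,c_1,c_2$ such that, under (A1)–(A3), the following hold with probability at least $1-1/d$:*
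$$\|\hat B-B^*\|_F\lesssim\sigma\psi_B\quad\text{if }\psi_B\le c,\qquad\quad \|\hat C-C^*\|_F\lesssim\psi_C/\sigma^2\quad\text{if }\psi_C\le c .$$

The lower bounds need conditions on the dimensions.

**(A4)** $d$ exceeds a large constant, $s\ge\max(q,2K)$, and every predictor block has at least $\max(s^2,d^{1/\kappa})$ coordinates.

**(A5)** $s\ge2q$, and every response block has at least $\max(s/\kappa,d^{1/\kappa})$ coordinates.

Consider the infimum of all $u$ for which some estimator $\tilde B$ satisfies $P(\|\tilde B-B^*\|_F/\sigma>u)\le1/4$ throughout the model. Let $\mathfrak R_B$ be the smaller of this infimum and 1. Define $\mathfrak R_C$ in the same way with the loss $\sigma^2\|\tilde C-C^*\|_F$. From now on we assume (A4), and also (A5) in statements about $\mathfrak R_C$.

**Theorem 3.2.** *For every design $\pi$, every set $\mathcal D$ as above, every $\rho\ge1$ and every $n$,*
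$$\mathfrak R_B\asymp\min(\psi_B,1),\qquad \mathfrak R_C\asymp\min(\psi_C,1).$$

The constants do not depend on $\pi$, $\mathcal D$ or $\rho$. Hence no imputation or likelihood method improves the order of these errors. If one assumes (2.1) only for the true law, the model becomes larger, so the lower bounds for $\mathcal D_2$ still apply.

Let $E_{aa'}\subset\mathcal R$ be the set of patterns in which $a$, $a'$ and all predictor blocks are observed. Call $E\subset\mathcal R$ *$k$-protected* if some $f\in\mathcal Q_k$ vanishes outside $E$ and has $\pi[f]=1$. This is checked by solving a linear system.

**Theorem 3.3.** *Let $\mathcal D=\mathcal D_k$ with $k\ge2$, let $t\le1$, and allow constants to depend on $\pi$. Then*
$$\mathfrak R_B\asymp\begin{cases}\sqrt t&\text{if }E_{aa}\text{ is }k\text{-protected for all }a\in\mathcal Y,\\ \min(\rho\sqrt t,1)&\text{otherwise,}\end{cases}$$
$$\mathfrak R_C\asymp\begin{cases}\sqrt t&\text{if }E_{aa'}\text{ is }k\text{-protected for all }a,a'\in\mathcal Y,\\ \min(\rho^2\sqrt t,1)&\text{otherwise.}\end{cases}$$
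*If $z$ is known to be Gaussian, the lower bounds in the unprotected cases still hold, with the cap 1 replaced by $1/(1+\log\rho)$.*

Under MCAR every nonempty set is protected. Under 2-wise unbiasedness with $\mathcal R=\{0,1\}^M$ and $K\ge2$, no $E_{aa'}$ is protected. Indeed, a multilinear polynomial supported on such a set is divisible by a monomial of degree three. Both signal factors are then necessary, even in a design where 99% of the subjects are complete.

The next two results make the dependence on the design explicit, and their constants do not depend on $\pi$. Let $n_{ja}=n\pi[r_jr_a]$ and $n_{ja/b}=n\pi[r_jr_a(1-r_b)]$.

**Corollary 3.4.** *Let $\mathcal D=\mathcal D_2$ and $K\ge2$. Suppose that $\pi(r)\ge\rho\sqrt t$ for all $r\in\{0,1\}^M$. Then*
$$\mathfrak R_B\asymp\sqrt{s\log d}\ \max_{a\in\mathcal Y,\ j\ne b\in\mathcal X}\left\{\frac1{\sqrt{n_{ja}}}+\rho\sqrt{\frac{n_{ja/b}+n_{jb/a}}{n_{ja}\,n_{jb}}}\right\}.$$

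The numbers $n_{jb/a}$ and $n_{ja/b}$ are expected values of the counts that define $n_{XX/Y}$ and $n_{XY/X}$ in Wang, Li and Liu (2024). When the pair counts are comparable, this rate has the form of their upper bound, with the signal measured here in spectral norm.

**Corollary 3.5.** *Let $\pi$ be the product design in which each block is missing with probability $\gamma\in(0,1/2]$. Let $\mathcal D=\mathcal D_k$ with $2\le k\le K$, and let $t\le1$. Then*
$$\mathfrak R_B\asymp\sqrt t+\min\big(\gamma^{k+1},\ \rho\sqrt{\gamma^{k-1}t}\big).$$
*If there are at least two response blocks, the same formula holds for $\mathfrak R_C$ with $\rho^2$ in place of $\rho$.*

The term $\gamma^{k+1}$ is the order of the worst selection bias of complete cases. The other term is the cost of avoiding that bias. Each additional order of unbiasedness reduces this cost by a factor $\sqrt\gamma$.

## 4. Application to the ADNI and simulation designs

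We apply Theorem 3.3 with $k=2$ to pattern sets taken from Wang, Li and Liu (2024). The conclusions concern models with these patterns whose block sizes satisfy (A4) and (A5). The rates are capped at 1.

| Design | $\mathfrak R_B$ | $\mathfrak R_C$ |
|---|---|---|
| ADNI patterns, complete responses | $\sqrt t$ | $\sqrt t$ |
| Simulation patterns | $\sqrt t$ | $\rho^2\sqrt t$ |
| ADNI patterns, responses may be missing | $\rho\sqrt t$ | $\rho^2\sqrt t$ |

In the Alzheimer's Disease Neuroimaging Initiative (ADNI) data, the MRI block is always recorded, and the PET and CSF blocks occur in all four combinations. With complete responses there are four patterns. Proposition 2.1(b) then forces MCAR, which gives the first row.

In the simulation design, the modality patterns are $(1,1,1)$, $(1,0,1)$, $(1,0,0)$ and $(0,0,1)$, each combined with all patterns of four responses. The indicator of $E_{aa}$ is $r_2r_a$, so this set is protected. For $a\ne a'$, restrict attention to the cube $r_1=r_3=1$. There $E_{aa'}$ is defined by $r_2r_ar_{a'}=1$, so it supports no nonzero quadratic. This gives the second row.

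Finally, suppose every response pattern can occur with each ADNI pattern. Then $E_{aa}$ fixes three free coordinates of a cube, and the same argument gives the third row. Under MCAR, every entry of the table would be $\sqrt t$.

## 5. Conclusion

Unbiasedness of available-case covariances allows selection that biases the complete cases. On unprotected designs, the first and second powers of the signal strength in the Multi-DISCOM bounds are the minimax price of this generality. On protected designs, reweighting removes them.

The results have several limits. The number of blocks is fixed, and the rates are identified only up to the noise level. The lower bound for $C^*$ assumes $s\asymp q$. The upper bounds use unbiasedness as a property of the mechanism, and the tuning uses $\pi,\mathcal D,s,\sigma$ and $\rho$. We do not claim that the Multi-DISCOM estimator itself attains the rates.

## Supplementary Materials

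By rescaling $y$, we take $\sigma=1$.

### S1. Proof of Proposition 2.1

(a) Sufficiency follows by conditioning on $z$. For necessity, put $g(z)=P(R_bR_{b'}=1\mid z)$ and $f(z)=z_iz_l$. Let $P$ be a centered law with finite support. Apply (2.1) to $P$ and to its equal mixture with the point mass at zero. This gives
$$\{\mathbb E_Pg-g(0)\}\,\mathbb E_Pf=0 .$$
Hence $\mathbb E_Pg=g(0)$ when $\mathbb E_Pf\ne0$. The same holds when $\mathbb E_Pf=0$, by mixing $P$ with a centered law under which $f$ has nonzero mean.

Now put masses $u/(1+u)$ at $z$ and $1/(1+u)$ at $-uz$. Since $g$ is bounded, letting $u\to\infty$ gives $g(z)=g(0)$.

(b) The difference $\mu=\pi(\cdot\mid z)-\pi(\cdot\mid z')$ annihilates $\mathcal Q_k$. Suppose its support is nonempty and has fewer than $2^{k+1}$ points. Choose a coordinate that varies on the support, keep the smaller side, and repeat. At most $k$ steps isolate one point. The product of the corresponding factors $r_b$ or $1-r_b$ lies in $\mathcal Q_k$ and has nonzero integral under $\mu$, a contradiction.

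If $|\mathcal R|>\dim\mathcal Q_k$, then $\mathcal D_k$ contains some $\mu\ne0$. For any nonconstant $\phi$ with $|\phi|\le1$, the mechanism $\pi+\phi(z)\mu$ is $k$-wise unbiased and not MCAR. ∎

### S2. Two lemmas

**Lemma S1.** *(a) Let $h$ be an array of constants, and let $\circ$ denote the entrywise product. Then*
$$\mathcal N(h\circ w)\le\|D_ahD_{a'}^\top\|_1\,\mathcal N(w).$$

*(b) We have $N(w_{bb'})\le\mathcal N(w)$. If $a\in\mathcal Y$, row $b\in\mathcal X$ of $w$ is an array for $(b,a')$ with cost at most $\mathcal N(w)$. In particular, $\psi_B\le\psi_C$.*

*(c) If $\psi_{aa'}\le2^{-M/2-1}$, the minimum in Step 1 of Algorithm 1 is $\lesssim\psi_{aa'}$.*

*Proof.* The columns of $D_a^{-1}$ are $\mathbf 1$ and the vectors $-e_b/\rho$, $b\ne a$. The entrywise product of any two columns is a column times a scalar of modulus at most one. The same is true of their tensor products with the columns of $D_{a'}^{-1}$. Expanding $h$ and $w$ in this tensor basis proves (a). Part (b) holds because all entries of $D_a^{-1}$ and $D_{a'}^{-1}$ have modulus at most one.

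For (c), let $A$ be the set of rare patterns. By Cauchy–Schwarz,
$$\beta(v1_A)\le\pi[|v|1_A]\le2^{M/2}\sqrt t\,\|v\|_\pi .$$
Let $w$ attain $\psi_{aa'}$, and put $h_{bb'}=\pi[w_{bb'}1_A]$. The display gives $\mathcal N(w1_{A^c})\le(1+2^{M/2})\psi_{aa'}$ and $\|D_ahD_{a'}^\top\|_1\le1/2$. In particular $|h_{bb'}|\le1/2$.

The array with entries $w_{bb'}1_{A^c}/(1-h_{bb'})$ is normalized and vanishes on $A$. Expanding the geometric series and applying (a) bounds its cost by $2\mathcal N(w1_{A^c})$. ∎

For a vector or matrix $u$, put $|u|_s=\|u\|_F+\|u\|_1/\sqrt s$. Sorting the entries by size and grouping them $s$ at a time writes $u$ as a sum of $s$-sparse pieces whose Euclidean norms total at most $|u|_s$. Consequently, $\langle u,G\rangle\le|u|_s\|G\|_{(s)}$.

Let $H(v)=n^{-1}\sum_iv(R_i)\zeta_i\zeta_i^\top-\pi[v]\Omega$.

**Lemma S2.** *Fix a bounded number of deterministic matrices with $d$ columns, at most $d$ rows and bounded spectral norms. With probability at least $1-1/d$, the following holds for all $T,T'$ among them and all $v$ vanishing on rare patterns. The matrix $G=TH(v)T'^\top$ satisfies*
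$$\|G\|_{(s)}\lesssim N(v),\qquad |u^\top Gu'|\lesssim N(v)\,|u|_s\,|u'|_s\quad\text{for all }u,u'.\tag{S1}$$

*Proof.* Put $g(z)=\{\pi(\cdot\mid z)-\pi\}[v]$. By (A3), $\mathbb Eg=0$ and $|g|\le\kappa\beta(v)$. By (A1), for every matrix $A$,
$$\langle A,\mathbb EH(v)\rangle=\operatorname{cov}(g,\zeta^\top A\zeta)\le\kappa^2\beta(v)\|A\|_F .$$
Thus $\|\mathbb EG\|_F\lesssim\beta(v)$.

Next fix a pattern $r$ that is not rare, and unit vectors $u,u'$. Since $\pi(r\mid z)\le(1+\kappa)\pi(r)$, the $l$th absolute moment of $1\{R=r\}(u^\top T\zeta)(u'^\top T'\zeta)$ is at most $\pi(r)c^ll!$ for a constant $c$. Suppose $\lambda\lesssim s\log d$, so that $\lambda\lesssim n\pi(r)$. By Bernstein's inequality, the sample mean deviates from its expectation by $\lesssim\sqrt{\pi(r)\lambda/n}$, except with probability $2e^{-\lambda}$.

Apply this first to coordinate vectors, with $\lambda$ a large multiple of $\log d$. Apply it again to $1/4$-nets of the unit spheres on all supports of size at most $s$, with $\lambda$ a large multiple of $s\log d$. Sum over patterns, using
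$$\sum_r|v(r)|\sqrt{\pi(r)}\le2^{M/2}\|v\|_\pi .$$
The first application gives $\|G-\mathbb EG\|_{(s)}\lesssim\sqrt t\|v\|_\pi$. The second gives the same bound for the bilinear form on $s$-sparse unit vectors. The decomposition into sparse pieces completes the proof. ∎

### S3. Proof of Theorem 3.1

Define $T_{aa}\zeta=\zeta_a$, and $T_{ab}\zeta=B^{*\top}_{ba}x_b/\rho$ for $b\in I_a\setminus\{a\}$. These matrices have spectral norm at most $\kappa$. At $B=B^*$, every $u\in\mathbb R^{I_a}$ satisfies
$$\sum_bu_bA_{ba}^\top z_b=\sum_b(D_au)_bT_{ab}\zeta .$$
A normalized array has $\pi[V]=e_ae_{a'}^\top$. Therefore
$$\hat S_{aa'}(B^*)-\Omega_{aa'}=\sum_{b,b'}T_{ab}H(V_{bb'})T_{a'b'}^\top .\tag{S2}$$

We work on the event of Lemma S2 for the matrices $T_{ab}$ and $C^*_{\cdot a'}T_{a'b'}$. By Lemma S1(c), the selected arrays have cost $\lesssim\psi_{aa'}$.

*The coefficient matrix.* Since $\Omega_{aa'}=0$ for $a\in\mathcal X$, (S1) and (S2) show that $B^*$ is feasible in Step 2 for large $c_1$. Put $\Delta=\hat B-B^*$. Minimality of $\|\hat B\|_1$ gives $\|\Delta\|_1\le2\sqrt s\|\Delta\|_F$. Hence
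$$|\Delta|_s\le3\|\Delta\|_F,\qquad \sum_i|\Delta_{\cdot i}|_s^2\le10\|\Delta\|_F^2.\tag{S3}$$

Block $(j,a')$ of $\hat S_{XY}(B^*)-\hat S_{XY}(\hat B)$ equals $\sum_{b\in\mathcal X}\{\Omega+H(w_{jb})\}_{jb}\Delta_{ba'}$. By (S1), (S3) and Lemma S1(b),
$$\{\kappa^{-1}-O(\psi_B)\}\|\Delta\|_F^2\le\langle\Delta,\hat S_{XY}(B^*)-\hat S_{XY}(\hat B)\rangle\le6c_1\psi_B\|\Delta\|_F .$$
This proves the first bound.

*The precision matrix.* For $a,a'\in\mathcal Y$, expansion gives
$$\hat S_{aa'}(\hat B)-\hat S_{aa'}(B^*)=-\sum_{b\in\mathcal X}\Delta_{ba}^\top G_b-\sum_{b'\in\mathcal X}G'^\top_{b'}\Delta_{b'a'}+\sum_{b,b'\in\mathcal X}\Delta_{ba}^\top\hat\Sigma_{bb'}(w_{bb'})\Delta_{b'a'} .$$
Here $G_b$ is $\hat S_{ba'}(B^*)$ computed from row $b$ of $w$, and $G'_{b'}$ is $\hat S_{b'a}(B^*)$ computed from column $b'$. By Lemma S1(b) and (S2), both satisfy (S1) with $\psi_C$ in place of $N(v)$.

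Since $q\le\|C^*\|_0\le s$, every vector with at most $q$ coordinates has $|u|_s\le2\|u\|_2$. With (S3), this bounds the linear terms in Frobenius norm by $O(\psi_C\|\Delta\|_F)$. The quadratic term is $O(\|\Delta\|_F^2)$. Thus $\hat S=\hat S_{YY}(\hat B)$ satisfies
$$\|\hat S-\hat S_{YY}(B^*)\|_F\lesssim\psi_C^2 .$$
Using (S1) and (S2) once more,
$$\|\hat SC^*-I\|_{(s)}\lesssim\psi_C,\qquad \|\hat S-\operatorname{cov}(\epsilon)\|_2\lesssim\psi_C .$$

So $C^*$ is feasible in Step 3 for large $c_2$, and $\Delta'=\hat C-C^*$ has $|\Delta'|_s\le3\|\Delta'\|_F$. Finally,
$$\{\kappa^{-1}-O(\psi_C)\}\|\Delta'\|_F^2\le\langle\Delta',\hat S\Delta'\rangle\le6c_2\psi_C\|\Delta'\|_F .\qquad∎$$

### S4. Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1 and the cap at 1. Fix $(a,a')$ and write $\psi=\psi_{aa'}$. We prove a lower bound of order $\min(\psi,1)$, for $B^*$ if $a\in\mathcal X$ and for $C^*$ if $a\in\mathcal Y$.

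*Step 1: the dual solution.* For an $I_a\times I_{a'}$ matrix $A$, let $\|A\|_*$ be the least cost of a weight array with $\pi[V]=A$. This is a norm, and $\|e_ae_{a'}^\top\|_*=\psi$. Choose a supporting functional $\Gamma$ at $e_ae_{a'}^\top$. Then $\Gamma_{aa'}=\psi$, and $\langle\Gamma,\pi[V]\rangle\le\mathcal N(w)$ for every weight array.

Apply Lemma S1(a) to an optimal normalized $w$, with $h$ chosen so that $D_ahD_{a'}^\top=e_be_{b'}^\top$. This gives $\|e_be_{b'}^\top\|_*\le\psi$, and hence
$$|\Gamma_{bb'}|\le\psi\quad\text{for all }b,b'.\tag{S4}$$

The norm $N$ is the support function of $\{\mu+\pi g:\mu\in\mathcal D,\ \|g\|_\pi\le\sqrt t\}$. By the Hahn–Banach theorem, there are $\mu_{bb'}\in\mathcal D$ and $g_{bb'}$ with $\|g_{bb'}\|_\pi\le\sqrt t$ such that, for every weight array,
$$\langle\Gamma,\pi[V]\rangle=\sum_{b,b'}\big(\mu_{bb'}[V_{bb'}]+\pi[g_{bb'}V_{bb'}]\big).$$

Let $\Pi_r$ be the orthogonal projection onto the span of $\{D_ae_b:b\in I_a,\ r_b=1\}$, and define $\Pi'_r$ likewise from $a'$. At each $r$, the value $V(r)$ ranges freely over the matrices $A$ with $A=\Pi_rA\Pi'_r$. Therefore
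$$\Pi_r\{\Gamma-\mu(r)/\pi(r)\}\Pi'_r=\Pi_r\,g(r)\,\Pi'_r\qquad(r\in\mathcal R).\tag{S5}$$

*Step 2: a packing.* We use a set $\Theta$ of $m_1\times m$ matrices with orthonormal columns such that
$$\|\theta-\theta'\|_F^2\ge m\quad(\theta\ne\theta'),\qquad \log|\Theta|\gtrsim s\log d .$$

If $a\in\mathcal X$, take $m=1$ and let $m_1$ be one less than the size of block $a$. Use normalized indicators of sets of size $s'=s-K$ whose pairwise intersections have size at most $s'/2$. Each chosen set excludes at most a fraction $2^{s'}(s'/m_1)^{s'/2}$ of all sets of size $s'$. Greedy selection and (A4) give the required cardinality.

If $a\in\mathcal Y$, take $m_1=m=\lfloor s/(4K\kappa)\rfloor$. Use permutation matrices that differ in at least $m/2$ columns. Greedy selection gives at least $m!/m^{m/2}$ of them, which suffices by (A5).

*Step 3: the base law.* Under $P_0$, let $\zeta_0$ be standard normal in $\mathbb R^d$, divided into blocks like $z$. From disjoint coordinates of $\zeta_0$, form matrices $U\in\mathbb R^{m_1\times I_a}$ and $U'\in\mathbb R^{m\times I_{a'}}$, taking column $b$ from block $b$. Conditions (A4) and (A5) leave enough room, also when $a=a'$.

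Obtain $z$ from $\zeta_0$ by replacing $U'_{\cdot a'}$ with
$$U'D_{a'}e_{a'}=U'_{\cdot a'}+\rho\sum_{b\in\mathcal X}U'_{\cdot b}.$$
If $a\in\mathcal Y$, replace $U_{\cdot a}$ in the same way. Pattern $r$ then reveals exactly $U\Pi_r$, $U'\Pi'_r$ and some independent coordinates.

For $\theta\in\Theta$, define
$$F=\frac{U^\top\theta U'}{\|U^\top\theta U'\|_F},$$
and let $F_r$ be its conditional mean under $P_0$ given the blocks recorded in $r$. The reflection $U\mapsto U(2\Pi_r-I)$ preserves both $P_0$ and the recorded blocks, and it sends $F$ to $(2\Pi_r-I)F$. The same argument applies to $U'$. Hence
$$F_r=\Pi_rF_r\Pi'_r .\tag{S6}$$

*Step 4: the alternatives.* Let $\eta=c_0/\max(1,\psi)$, where $c_0\le1/(2M)$ is a small constant. Define a joint law of $(R,z)$ by
$$Q_\theta(r,dz)=\{\pi(r)+\eta\langle\pi(r)\Gamma-\mu(r),F\rangle\}\,P_0(dz).$$

Its $z$-marginal $P_\theta$ has density $1+\eta\langle\Gamma,F\rangle$ with respect to $P_0$. This density lies in $[1/2,3/2]$, by (S4) and $\|F\|_1\le M$. By symmetry and convexity of $\mathcal D$,
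$$\pi(\cdot\mid z)-\pi=-\frac{\eta\sum_{b,b'}F_{bb'}\mu_{bb'}}{1+\eta\langle\Gamma,F\rangle}\in\mathcal D .$$
In particular, $Q_\theta$ is nonnegative. Since $\mathbb E_0F=0$, the pattern has law $\pi$. Thus (A3) holds.

By (S5) and (S6), the likelihood ratio of one observed subject, relative to MCAR sampling from $P_0$, is
$$1+\eta\langle\Gamma-\mu(r)/\pi(r),F_r\rangle=1+\eta\langle g(r),F_r\rangle .$$
Its $\chi^2$ divergence is at most $c_0^2M^2t$. The Kullback–Leibler divergence of the whole sample is therefore at most $c_0^2M^2s\log d$.

*Step 5: second moments.* The matrix $F$ is odd in $U$ and odd in $U'$. So the perturbation preserves all means, and all second moments except those between $U$ and $U'$.

The matrix $F$ depends on $U$ only through the standard normal matrix $\tilde U=\theta^\top U$. Consider the expectation of $F_{bb'}$ times an entry of $\tilde U$ and an entry of $U'$. Changing the sign of single columns shows that it vanishes unless these entries lie in columns $b$ and $b'$. Changing the sign of one row in both matrices shows that they must also lie in the same row.

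By permutation symmetry, the remaining expectations share a common value $\nu$. Their sum is $\mathbb E_0\|\tilde U^\top U'\|_F$, which is of order $\sqrt m$ by its second and fourth moments. So $\nu\asymp m^{-1/2}$, and
$$\mathbb E_\theta\big(U_{\cdot b}U'^\top_{\cdot b'}\big)=\Lambda_{bb'}\theta,\qquad \Lambda_{aa'}=\max_{b,b'}|\Lambda_{bb'}|=:\delta,\tag{S7}$$
where $\Lambda=\eta\nu\Gamma$. Note that $\delta\sqrt m\asymp c_0\min(\psi,1)$.

*Step 6: the parameters.* We compute $B_\theta$ and $C_\theta$ from these second moments, for small $\delta$.

Suppose $a\in\mathcal X$. Only one response is affected. Its coefficient vector on $U$ is
$$\frac{\delta\,\theta}{1-\sum_{b\in\mathcal X}\Lambda_{ab}^2},$$
and it has at most $K$ other nonzero coefficients. The matrix $C_\theta$ is diagonal. Both sparsity bounds hold, and $\|B_\theta-B_{\theta'}\|_F\ge\delta$.

Suppose $a\in\mathcal Y$. The permutation $\theta$ pairs the rows of $U$ with those of $U'$. Different pairs are uncorrelated, and each pair has covariance
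$$\begin{pmatrix}I&\Lambda\\ \Lambda^\top&I\end{pmatrix}.$$
The error precision matrix of its two responses is the corresponding $2\times2$ submatrix of the inverse. The off-diagonal entry is
$$-\{\Lambda(I-\Lambda^\top\Lambda)^{-1}\}_{aa'}=-\delta+O(\delta^3).$$
Hence $\|C_\theta-C_{\theta'}\|_F\gtrsim\delta\sqrt m$. Also $\|B_\theta\|_0\le4Km\le s$ and $\|C_\theta\|_0\le q+2m\le s$.

In both cases $B_\theta$ differs from the coefficient matrix under $P_0$ by $O(\delta)$ in spectral norm. So $\|B_\theta\|_2\le\rho\sqrt K+1$, which completes (A2). Moreover, $\zeta=T\zeta_0$ with $\|T-I\|_2=O(\delta)$. Since $dP_\theta/dP_0\le3/2$, the Gaussian moment bounds give (A1).

*Step 7: Fano's inequality.* Any rule for identifying $\theta$ errs, for some $\theta\in\Theta$, with probability at least
$$1-\frac{c_0^2M^2s\log d+\log2}{\log|\Theta|}.$$
This exceeds $1/2$ for small $c_0$ and large $d$. The parameters are separated by a constant multiple of $\min(\psi,1)$, so the lower bound follows. ∎

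### S5. Proof of Theorem 3.3

Fix $(a,a')$ and write $E=E_{aa'}$. Let $\ell=1$ if $a\in\mathcal X$, in which case $E=E_{a'a'}$, and let $\ell=2$ otherwise.

Suppose $r\notin E$ and $w_{aa'}(r)\ne0$. Then some predictor block $b$ is missing in $r$. It follows that $V_{ab}(r)=\rho w_{aa'}(r)$ when $\ell=1$, and $V_{bb}(r)=\rho^2w_{aa'}(r)$ when $\ell=2$. Since $\|w_{aa'}\|_\pi\ge1$, every normalized array satisfies
$$\mathcal N(w)\ge\sqrt t+\beta(w_{aa'})+\rho^\ell\sqrt t\,\|w_{aa'}1_{E^c}\|_\pi .\tag{S8}$$

If $E$ is protected by $f$, take every weight equal to $f$. The cost is $\sqrt t\|f\|_\pi$, so $\psi_{aa'}\asymp\sqrt t$.

If $E$ is not protected, then $v\mapsto\pi[v]$ vanishes on the kernel of the seminorm $\beta(v)+\|v1_{E^c}\|_\pi$. It is therefore bounded by a multiple of this seminorm, and (S8) gives $\psi_{aa'}\gtrsim\min(1,\rho^\ell\sqrt t)$. Conversely, the weights $w^\circ$ lie in $\mathcal Q_2$ and have cost $\lesssim\rho^\ell\sqrt t$. Theorem 3.2 now gives the stated rates.

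*The Gaussian lower bound.* Let $E$ be unprotected. On $\mathcal Q_k$, the functional $\pi[f]$ depends only on the restriction of $f$ to $E^c$. So $\pi[f]=\pi[gf]$ on $\mathcal Q_k$ for some $g$ vanishing on $E$. Then $h=1-g$ equals 1 on $E$, and $\pi h$ annihilates $\mathcal Q_k$.

Keep $\Theta$ and $P_0$ from Section S4. Now let $P_\theta$ be the Gaussian law satisfying (S7) with $\Lambda=\delta e_ae_{a'}^\top$, all other second moments of $\zeta_0$ being unchanged. Put $\xi=\delta\sqrt m$. For small $\xi$, the computations in Step 6 give (A2) and a separation of order $\xi$. Condition (A1) holds because $\zeta$ is Gaussian with covariance close to $I$.

Let $L=dP_\theta/dP_0$. Under $P_0$, the variable $\log L$ is a constant $O(\xi^2)$ plus a centered Gaussian quadratic form with Frobenius norm $O(\xi)$. Hence $\mathbb E_0\exp(c|\log L|/\xi)\le2$ for a constant $c>0$, which we allow to decrease below. For small $\xi$, this gives $\mathbb E_0L^4\le2$. It also shows that the event
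$$A=\big\{|L^{-1}-1|>1/(2+2\max|h|)\big\}$$
has $P_0(A)\le2e^{-c/\xi}$.

Set
$$\phi=(L^{-1}-1)1_{A^c}-\alpha,\qquad \alpha=\mathbb E_0\{(L-1)1_A\}.$$
Here $\alpha$ is the $P_\theta$-mean of the first term. So $\mathbb E_\theta\phi=0$ and $|h\phi|\le1$, and the mechanism $\pi(r)\{1+h(r)\phi(z)\}$ satisfies (A3). The joint likelihood ratio of $(R,z)$, relative to MCAR sampling from $P_0$, is
$$1+g(r)(L-1)+h(r)\{(L-1)1_A-\alpha L\}.$$

The last term has second moment $\lesssim e^{-c/\xi}$. The middle term vanishes on $E$. For $r\notin E$, its conditional mean given the recorded blocks has second moment $g(r)^2\chi^2_r$, where $\chi_r^2$ is the divergence between the two Gaussian laws of those blocks.

If $a$ or $a'$ is missing, then $\chi_r^2=0$. Otherwise a predictor block is missing, and it adds independent noise of variance at least $\rho^2$ to each affected response. After the recorded predictors are subtracted, the laws differ only in $m$ independent pairs, each with correlation at most $\delta/\rho^\ell$. So
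$$\chi_r^2\le(1-\delta^2\rho^{-2\ell})^{-m}-1\lesssim\xi^2\rho^{-2\ell}.$$

The observed-data divergence is therefore $\lesssim\xi^2\rho^{-2\ell}+e^{-c/\xi}$. Choose
$$\xi=c_0\min\{\rho^\ell\sqrt t,\ 1/(1+\log\rho)\}$$
with $c_0$ small. Then $e^{-c/\xi}\lesssim\xi^2\rho^{-4}$, so the divergence is $\lesssim c_0^2t$. Step 7 finishes the proof. ∎

### S6. Proof of Corollary 3.4

For the pair $(j,a)$, use $w_{jj}=w_{ja}=w^\circ_{ja}$, and $w_{jb}=w^\circ_{jb}$ for the other $b$. These weights have $\beta=0$, and
$$\|w^\circ_{ja}\|_\pi^2=\frac n{n_{ja}},\qquad \|w^\circ_{ja}-w^\circ_{jb}\|_\pi^2=\frac{n(n_{ja/b}+n_{jb/a})}{n_{ja}n_{jb}} .$$
Their cost, maximized over $(j,a)$, has the stated order. It is $O(1)$, because $\pi_{\min}=\min_r\pi(r)\ge\rho\sqrt t$.

For the converse, take any normalized array $w$ and any $b\in I_a\setminus\{j\}$. We have
$$\beta(v)\ge\pi_{\min}\min_{f\in\mathcal Q_2}\sum_r|v(r)-f(r)| .$$
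The only quadratics supported on $\{r_jr_b=1\}$ are the multiples of $r_jr_b$. By equivalence of norms in dimension at most $2^M$, the function $w_{jb}$ is a multiple of $r_jr_b$ plus a function $h$, supported on the same set, with $\max|h|\lesssim\beta(w_{jb})/\pi_{\min}$.

Normalization gives $w_{jb}-w^\circ_{jb}=h-\pi[h]w^\circ_{jb}$, which is bounded by $2\max|h|$. Hence
$$\rho\sqrt t\,\|w_{jb}-w^\circ_{jb}\|_\pi\lesssim\beta(w_{jb})\le\mathcal N(w).$$
By the triangle inequality, the array in the first paragraph costs $\lesssim\mathcal N(w)$. Theorem 3.2 completes the proof. ∎

### S7. Proof of Corollary 3.5

Put $\omega=\gamma/(1-\gamma)$, $\chi_b=r_b/(1-\gamma)-1$ and $\chi_S=\prod_{b\in S}\chi_b$. Under $\pi$ the $\chi_b$ are independent and centered, with
$$|\chi_b|\le1,\qquad \pi[\chi_b^2]=\omega,\qquad \pi[|\chi_b|]=2\gamma .$$

*Upper bound.* The complete-case weight is $v=\prod_b(1+\chi_b)=\sum_S\chi_S$. The terms with $|S|\le k$ lie in $\mathcal Q_k$, so $\beta(v)\lesssim\gamma^{k+1}$. Using $v$ in every entry costs $\lesssim\sqrt t+\gamma^{k+1}$.

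Alternatively, take
$$w_{bb'}=\prod_{i\in\{b,b'\}}(1+\chi_i)\sum_{S\cap\{b,b'\}=\emptyset,\ |S|\le k-2}\chi_S .$$
This array is normalized, its entries lie in $\mathcal Q_k$, and $\|w_{bb'}-v\|_\pi\lesssim\gamma^{(k-1)/2}$. Its cost is $\lesssim\sqrt t+\rho^\ell\sqrt{\gamma^{k-1}t}$.

*Lower bound.* Take $a\ne a'$ and a set $J\subset\mathcal X\setminus\{a\}$ of size $k-1$. The measure $\mu=\pi\chi_a\chi_{a'}\chi_J$ belongs to $\mathcal D_k$. On the support of $w_{aa'}$ we have $\chi_a\chi_{a'}=\omega^2$. Thus every normalized array satisfies
$$1=\omega^{-k-1}\mu[w_{aa'}]+\pi\big[w_{aa'}(1-\omega^{1-k}\chi_J)\big].$$

The function $1-\omega^{1-k}\chi_J$ vanishes on $E=E_{aa'}$ and has squared norm $1+\omega^{1-k}$. By Cauchy–Schwarz,
$$1\le\omega^{-k-1}\beta(w_{aa'})+\sqrt2\,\omega^{(1-k)/2}\|w_{aa'}1_{E^c}\|_\pi .$$
One of the two terms is at least $1/2$. Inserting this in (S8) gives
$$\psi_{aa'}\gtrsim\sqrt t+\min\big(\gamma^{k+1},\ \rho^\ell\sqrt{\gamma^{k-1}t}\big),$$
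and Theorem 3.2 applies. ∎

## References

Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association 106*, 594–607.

Candès, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics 35*, 2313–2351.

Caramanis, C., A. Kalavasis, and A. Kouridakis (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

Chatterjee, S., S. Chen, and A. Banerjee (2014). Generalized Dantzig selector: application to the $k$-support norm. *Advances in Neural Information Processing Systems 27*.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics 22*, 238–270.

Frankl, P. and J. Pach (1983). On the number of sets in a null $t$-design. *European Journal of Combinatorics 4*, 21–23.

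Glasser, M. (1964). Linear regression analysis with missing observations among the independent variables. *Journal of the American Statistical Association 59*, 834–844.

Haitovsky, Y. (1968). Missing data in regression analysis. *Journal of the Royal Statistical Society, Series B 30*, 67–82.

Ma, T., K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Risebrow, B. M. and T. B. Berrett (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association 89*, 846–866.

Verchand, K. A., A. Pensia, S. Haque, and R. Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

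Wang, H., Q. Li, and Y. Liu (2024). Multi-response regression for block-missing multi-modal data without imputation. *Statistica Sinica*. doi:10.5705/ss.202021.0170.

Wang, Y., J. Wang, S. Balakrishnan, and A. Singh (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *Journal of Multivariate Analysis 174*, 104526.

Yu, G., Q. Li, D. Shen, and Y. Liu (2020). Optimal sparse linear prediction for block-missing multi-modality data without imputation. *Journal of the American Statistical Association 115*, 1406–1419.
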